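# A convex minimum evolution principle for distance-based tree inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum evolution methods estimate the length of each tree with a formula in the pairwise distances, and select the shortest tree. For the widely used balanced formula, this selection is NP-hard. We show that the problem becomes convex if multifurcations are allowed and the formula is optimized together with the tree, under an entropy penalty of weight τ. Every distance matrix then has a unique optimal tree, and the associated score has no other local optimum in tree space. The optimum can be computed to any precision, in time polynomial in the input size and in the ratio of the largest distance to τ. On binary trees, the principle is balanced minimum evolution with the squared error replaced by an exponential loss. For this binary version, τ is a sharp computational threshold. If the shortest tree has no internal branch below τ, it is found exactly within the same time bound. If τ is lowered to (1 − 2⁻ⁿ)τ in this assumption, where n is the number of taxa, finding it is NP-hard. Finally, the principle recovers any binary tree whose internal branches are at least τ plus twice the largest distance error, and the factor two is optimal.

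## Introduction

A distance-based method for phylogenetic inference usually consists of a rule for fitting branch lengths and a criterion for comparing the fitted trees. Minimum evolution (ME) compares them by total length [1]. Its most successful version is balanced minimum evolution (BME) [2], the criterion behind FastME [3] and neighbor-joining [4].

The standard criteria are hard to optimize. Least squares [5], smallest maximum error [6] and BME [7] all lead to NP-hard problems, and the best exact solvers for BME reach about thirty taxa [8]. Exactly solvable criteria are known in special settings, notably under a molecular clock [9]. Elsewhere one relies on agglomeration or hill climbing, without knowing whether the result is optimal.

Pardi and Gascuel [10] showed that ME remains statistically consistent over a large class of branch length formulae, and that the formulae may be chosen separately for each topology. Their proof verifies a set of linear inequalities due to Willson [11]. They proposed this freedom as a source of new algorithms. Here we take it as far as possible among positive formulae: we let the data choose any formula that satisfies Willson's inequalities. The topology then ceases to be a separate unknown, because it can be read off the inequalities that hold with equality. We obtain the following results.

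1. We define an ME principle over all trees, binary or not, with one parameter $\tau>0$. It is a strictly convex program, and its Lagrange multipliers always form a tree (Theorem 1).
2. Restricted to binary trees, it is an ordinary ME method, whose branch lengths tend to the balanced ones as $\tau\to\infty$. A binary tree whose fitted internal branches are all at least $\tau$ is the unique global optimum (Theorem 2).
3. As $\tau\to0$, its tolerance to bounded errors tends to the best possible, both for the whole tree and for individual branches. It also tolerates arbitrary overestimation of long distances, when the correct tree is binary with internal branches at least $2\tau$ (Theorem 3).
4. For every input, the optimum can be computed to any precision in time polynomial in the input size and in the largest distance divided by $\tau$. The dual score has no false local optima (Theorem 4). For binary trees, the threshold $\tau$ separates a tractable problem from an NP-hard one (Theorem 5).

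To our knowledge, this is the first ME principle whose optimum over all unrooted trees can be computed efficiently without assuming that the data are close to a tree.

The closest earlier work concerns the polyhedral structure of BME. Willson's inequalities are known to be valid for the BME polytope [12, 13]. Catanzaro et al. found that all balanced formulae have the same entropy [14], and interpreted BME in information-theoretic terms [15]. Chindelevitch, Penn and Bhatt [8] proved that the balanced formula has maximum entropy among the nonnegative formulae that are exact for a given binary tree. They use the inequalities and an entropy constraint as a convex relaxation within branch and bound. Skums [16] rounds a semidefinite relaxation heuristically. In these two works convexity supplies bounds or starting points for an NP-hard search. Here the convex program is itself the principle, and no branching or rounding is needed.

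Two of our tools are classical. Up to a factor of two, our feasible set is the subtour polytope of the traveling salesman problem [17], for which the uncrossing of tight cuts is standard [18]. The exponential form of entropy minimizers is also standard [19].

## Preliminaries: Tree length formulae

The taxa are $1,\dots,n$, with $n\ge4$. The input $\delta$ is any real symmetric matrix with zero diagonal, and $\|\delta\|=\max|\delta_{ij}|$. Sums over $ij$ run over unordered pairs of distinct taxa, and $c\cdot\delta=\sum_{ij}c_{ij}\delta_{ij}$. We write $\log$ for the logarithm in base 2.

A *split* is a bipartition $S|\bar S$ of the taxa into nonempty sides, and we name it by either side. It is *trivial* if one side is a single taxon. Two splits *cross* if all four intersections of their sides are nonempty, and are *compatible* otherwise. A *topology* is a leaf-labeled tree without nodes of degree two. We identify it with its set of splits, which can be any pairwise compatible set containing the trivial ones [20]. The sides of these splits are its *clades*.

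Let $d^S_{ij}$ be 1 if $S$ separates $i$ from $j$, and 0 otherwise. For a real vector $y$ indexed by splits, put $d^y=\sum_S y_Sd^S$. *Tree space* $\mathcal Y$ consists of the vectors $y$ whose support is pairwise compatible and whose entries on nontrivial splits are nonnegative. These are the trees with nonnegative internal branch lengths. External lengths may have any sign. A tree $y\in\mathcal Y$ is determined by its distances $d^y$ [20].

A *tree length formula* is a vector $c=(c_{ij})$, which estimates the length of a tree by $c\cdot\delta$. Write

$$c[S]=c\cdot d^S=\sum_{i\in S,\;j\notin S}c_{ij}.$$

We call $c$ *admissible for* a topology $T$ if all its entries are positive and

$$c[S]=1\ \text{ for } S\in T,\qquad c[S]>1\ \text{ for } S\notin T.$$

The equalities say that $c$ returns the exact length of any tree with topology $T$. The inequalities say that it overestimates the length of any tree with a positive branch outside $T$. Together they form Willson's condition for consistency [10, 11].

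For binary $T$, let $t_{ij}$ be the number of branches between $i$ and $j$. The balanced formula $b^T_{ij}=2^{1-t_{ij}}$ is admissible for $T$, and BME minimizes $b^T\cdot\delta$. Positivity is a real restriction: the formula of ordinary least squares, for example, can have negative entries.

Put $\kappa=3n/2-3$ and

$$H(c)=\sum_{ij}c_{ij}\log c_{ij}+\kappa .$$

Among the formulae admissible for a binary $T$, the function $H$ is nonnegative and vanishes only at $b^T$ [8, Theorem 1]. Thus $H$ measures departure from the balanced formula, although its expression does not mention $T$.

**Convex ME principle.** *Fix $\tau>0$. Among all topologies $T$ and all formulae $c$ admissible for $T$, minimize*

$$F(c)=c\cdot\delta+\tau H(c).$$

Three more objects are needed to describe the solution. The first is the polytope

$$W=\{c\ge0:\ c[S]=1\text{ for trivial }S,\ \ c[S]\ge1\text{ for all }S\}.$$

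Every $c\in W$ has $\sum_{ij}c_{ij}=n/2$. The other two are a formula and a score attached to each vector $y$:

$$c^y_{ij}=2^{(d^y_{ij}-\delta_{ij})/\tau},\qquad G(y)=\sum_Sy_S+\tau\kappa-\frac{\tau}{\ln2}\Big(\sum_{ij}c^y_{ij}-\frac n2\Big).$$

The score $G$ rewards tree length, and exponentially penalizes tree distances that exceed the input.

**Theorem 1.** *For every $\delta$ and every $\tau>0$:*

*(i) The convex ME principle has exactly one solution $(\hat T,\hat c)$, and $\hat c$ is the minimizer of $F$ on $W$.*

*(ii) There is exactly one tree $\hat y\in\mathcal Y$ with $\hat c=c^{\hat y}$, and its support lies in $\hat T$.*

*(iii) $F(\hat c)=G(\hat y)=\max_{y\in\mathcal Y}G(y)$.*

The proof is in SI Appendix 1.

## Relationship with balanced minimum evolution

On a binary topology $T$, the balanced branch lengths minimize $\sum_{ij}b^T_{ij}(d^\ell_{ij}-\delta_{ij})^2$ [21]. Keep these weights, but replace the square by the linear-exponential loss [22]

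$$\varphi(x)=\frac{\tau}{\ln2}\big(2^{x/\tau}-1\big)-x .$$

This function is nonnegative and strictly convex, and is approximately quadratic when $|x|$ is small compared with $\tau$. The *fitted lengths* $\hat\ell$ of $T$ are the real numbers that minimize

$$\sum_{ij}b^T_{ij}\,\varphi(d^\ell_{ij}-\delta_{ij}).\tag{1}$$

Let $L_\tau(T)=\sum_e\hat\ell_e$. We write $\mathrm{ME}_\tau$ for the principle that selects a binary topology minimizing $L_\tau$.

**Theorem 2.** *Let $T$ be a binary topology.*

*(i) The fitted lengths are unique and depend smoothly on $\delta$. If $\delta$ is additive on $T$, they are the correct lengths, and their derivative in $\delta$ is given by the balanced branch length formulae. For every $\delta$, they converge to the balanced lengths as $\tau\to\infty$.*

*(ii) $L_\tau(T)$ is the minimum of $F$ over the formulae admissible for $T$.*

*(iii) $\hat T=T$ if and only if every fitted internal length of $T$ is at least $\tau$. In that case $T$ is the unique $\mathrm{ME}_\tau$ topology, and $\hat\ell_e=\hat y_e+\tau$ on internal branches.*

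Part (iii), proved with the others in SI Appendix 2, is a certificate of global optimality that involves only the branch lengths of the candidate tree. It also explains the parameter: $\tau$ is the shortest internal branch that the convex principle accepts in a fully resolved tree. By part (i), the fitted lengths respond to small errors exactly as the balanced ones do, to first order.

## Statistical consistency

$\mathrm{ME}_\tau$ is consistent for every $\tau$. Indeed, let $\delta$ be additive on a binary tree $T^*$ with positive branch lengths and total length $L^*$. Then $L_\tau(T^*)=L^*$. Any other binary $T$, with optimal formula $c$, has $L_\tau(T)\ge c\cdot\delta>L^*$. By continuity, $T^*$ remains optimal for all nearby inputs.

For the convex principle we prove quantitative statements (SI Appendix 3). Call a positive integer $R$ a *horizon* for a topology if no node has more than $(3/2)^R/15$ nodes exactly $R$ branches away from it. There are never more than $n$ such nodes, so $R=\lceil\log_{3/2}(15n)\rceil$ is always a horizon. For a caterpillar, $R=11$ is one.

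**Theorem 3.** *Let $\ell^*\in\mathcal Y$ be a tree with topology $T^*$ and distances $d^*$, and let $\varepsilon=\|\delta-d^*\|$.*

*(i) If $T^*$ is binary and its internal branches are at least $2\varepsilon+\tau$, then $\hat T=T^*$.*

*(ii) Let $T^*$ be binary, with internal branches at least $2\tau$ and horizon $R$. Suppose that $\delta_{ij}\ge d^*_{ij}-\tau/4$ for all pairs, and that $\delta_{ij}\le d^*_{ij}+\tau/4$ for the pairs at most $2R$ branches apart. Then $\hat T=T^*$.*

*(iii) With no assumption on $T^*$, every nontrivial split $S$ satisfies*

$$|\hat y_S-\ell^*_S|\le2\varepsilon+2\tau\log n .$$

Part (i) gives consistency whenever $\tau$ is below the shortest internal branch, or tends to zero. No method can replace its factor 2 by a smaller one [23].

Part (iii) shows that every branch longer than $2\varepsilon+2\tau\log n$ is recovered, however short the other branches are. As $\tau\to0$ this matches the Buneman tree [20]. The corresponding thresholds are $4\varepsilon$ for neighbor-joining [24] and $3\varepsilon$ for the BME heuristics analyzed in [25].

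Part (ii) is useful for sequence data, because long distances are poorly estimated but are easy to bound from above. Consider $N$ independent sites under the Jukes–Cantor model. Scale the branch lengths so that taxa $i$ and $j$ differ at a site with probability $\frac34(1-e^{-d^*_{ij}})$, and let $\hat p_{ij}$ be the observed proportion of differences. Put

$$\alpha=2\sqrt{(\ln n)/N},\qquad\delta_{ij}=-\ln\max\big(1-\tfrac43\hat p_{ij}-\alpha,\ \alpha^n\big).$$

**Corollary.** *Let $\tau\le1$. Let $T^*$ be binary with horizon $R$, all branch lengths in $[0,g]$, and internal branches at least $2\tau$. If $N\ge1024\,\tau^{-2}e^{4Rg}\ln n$, then $\hat T=T^*$ with probability at least $1-n^{-2}$.*

The general horizon above gives $e^{4Rg}\le(23n)^{10g}$. The required sequence length is therefore polynomial for fixed $g$ and $\tau$, as it is for the short quartet methods [26].

## Computational efficiency

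The next result makes no assumption on how tree-like the distances are. In the statements about running time, all inputs are rational.

**Theorem 4.** *For every $\delta$ and every $\tau>0$:*

*(i) $\hat y$ is the only local maximum of $G$ in tree space $\mathcal Y$.*

*(ii) Given $\zeta>0$, a tree $y\in\mathcal Y$ with $\max_S|y_S-\hat y_S|\le\zeta$ can be computed in time polynomial in the input size, $\|\delta\|/\tau$ and $\log(1/\zeta)$.*

*(iii) If some binary topology has all its fitted internal lengths at least $\tau$, then this topology, which is the $\mathrm{ME}_\tau$ optimum, can be computed exactly in time polynomial in the input size and $\|\delta\|/\tau$.*

In part (i), "local" refers to small changes of the vector $y$, which include growing a new branch at a multifurcation. This yields an exact hill climbing procedure:

1. Maximize $G$ over the trees of $\mathcal Y$ supported on the current topology, and contract the internal branches of length zero.
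2. At each multifurcation, treat the surrounding clades as vertices and compute a minimum cut for the weights $c^y$.
3. If some cut has weight below 1, insert its split and return to step 1. Otherwise stop.

Each insertion strictly increases the score, so no topology recurs, and the procedure ends at $\hat y$ from any start. We do not bound its number of steps. Parts (ii) and (iii) use the ellipsoid method instead.

The assumption in part (iii) cannot be weakened, even by an exponentially small amount.

**Theorem 5.** *Finding an $\mathrm{ME}_\tau$ topology is NP-hard. This holds even for $\tau=1$ and $0\le\delta_{ij}\le8n$, and even when every optimal topology is promised to have all its fitted internal lengths at least $(1-2^{-n})\tau$.*

Both theorems are proved in SI Appendix 4. Together they locate the difficulty of $\mathrm{ME}_\tau$ in the demand that branches shorter than $\tau$ be resolved. The convex principle drops this demand.

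## Discussion

Classical ME selects one formula for each binary topology, and must then search a finite set of superexponential size. The admissible formulae for all topologies instead fit together into a single convex set, the positive part of $W$. The entropy penalty singles out the balanced formula within each binary topology while keeping the whole problem convex.

The cost is resolution. If $\tau$ is large, or the distances are far from additive, $\hat T$ may have few internal branches. Our results therefore do not solve BME itself, which corresponds to forcing a binary tree as $\tau\to\infty$. Theorem 5 concerns exact optimization and says nothing about approximation. The Corollary does not reach the logarithmic sequence lengths that specialized methods attain on all trees with sufficiently short branches [27].

Two practical questions remain. One is whether the hill climbing procedure can be implemented in time close to $O(n^2)$. The other is how to choose $\tau$, since small values resolve shorter branches and large values average the distances more evenly. We have not tested the principle on simulated or real data.

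## SI Appendix 1

This appendix proves Theorem 1. We first relate positive formulae to topologies (A1.1), then establish an identity that is used throughout (A1.2), and conclude in A1.3.

**A1.1 Tight splits.** For disjoint sets of taxa, put $c(A,B)=\sum_{i\in A,j\in B}c_{ij}$. Call $S$ *tight* if $c[S]=1$.

**Lemma 1.** *Let $c$ have positive entries.*

*(i) If $c\in W$, then $c$ is admissible for exactly one topology.*

*(ii) Suppose that all splits of a binary topology $T$ are tight. Then $c(A,B)=\frac12$ for any two of the three clades around an internal node, and $c[S]\ge1+\min_{ij}c_{ij}$ for every $S\notin T$. In particular, $c$ is admissible for $T$.*

*Proof.* (i) If $S$ and $Y$ cross, then

$$c[S]+c[Y]=c[S\cap Y]+c[S\cup Y]+2c(S\setminus Y,Y\setminus S).\tag{2}$$

The right side exceeds 2, so $S$ and $Y$ are not both tight. The tight splits therefore form a topology.

(ii) The first claim follows from $2c(A,B)=c[A]+c[B]-c[A\cup B]$. For the second we use the two-cherry argument of [10]. Replace by a leaf each maximal clade that is contained in $S$ or in $\bar S$. Because $S\notin T$, the resulting binary tree has at least four leaves, and so has two disjoint cherries. By maximality, each cherry consists of one clade in $S$ and one in $\bar S$, and so contributes $\frac12$ to $c[S]$. The split $S$ also separates some pair of taxa taken from different cherries. ∎

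**A1.2 The gap between $F$ and $G$.** For $c\ge0$ and $c'>0$, let

$$D(c\|c')=\sum_{ij}\Big(c_{ij}\ln\frac{c_{ij}}{c'_{ij}}-c_{ij}+c'_{ij}\Big).$$

The inequality $\ln x\ge2(1-x^{-1/2})$, followed by Cauchy–Schwarz, gives

$$D(c\|c')\ge\sum_{ij}\Big(\sqrt{c_{ij}}-\sqrt{c'_{ij}}\Big)^2\ge\frac{\|c-c'\|_1^2}{2\sum_{ij}(c_{ij}+c'_{ij})}.\tag{3}$$

**Lemma 2.** *For every $c\in W$ and every real vector $y$,*

$$F(c)-G(y)=\sum_Sy_S\,(c[S]-1)+\frac{\tau}{\ln2}D(c\|c^y).\tag{4}$$

*In particular, $F(c)\ge G(y)$ when $y\in\mathcal Y$.*

*Proof.* Substitute $\delta_{ij}=d^y_{ij}-\tau\log c^y_{ij}$ in $F$. Then use $c\cdot d^y=\sum_Sy_Sc[S]$ and $\sum_{ij}c_{ij}=n/2$. ∎

**A1.3 Proof of Theorem 1.** The polytope $W$ contains the constant vector with entries $1/(n-1)$. The function $F$ is continuous and strictly convex on $W$, so it has a unique minimizer $\hat c$. The entries of $\hat c$ are positive: otherwise a small move toward the constant vector would decrease $F$, because $x\log x$ has derivative $-\infty$ at 0. By Lemma 1(i), $\hat c$ is admissible for exactly one topology $\hat T$. Since all admissible formulae lie in $W$, this proves (i).

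The constraints are linear, so there are Lagrange multipliers $y_S$ with

$$\delta_{ij}+\tau\log\hat c_{ij}+\tau/\ln2=\sum_Sy_Sd^S_{ij}\qquad\text{for all }ij.$$

They vanish outside $\hat T$ and are nonnegative on nontrivial splits. Subtracting $\tau/(2\ln2)$ from each trivial multiplier gives $\hat y\in\mathcal Y$ with $\hat c=c^{\hat y}$. This equation determines $d^{\hat y}$, and hence $\hat y$, which proves (ii). The right side of (4) vanishes at $(\hat c,\hat y)$, so Lemma 2 gives (iii). ∎

We will also need the converse.

**Lemma 3.** *Let $y\in\mathcal Y$. If $c^y\in W$ and every split in the support of $y$ is tight for $c^y$, then $c^y=\hat c$ and $y=\hat y$.*

*Proof.* By (4), $F(c^y)=G(y)\le F(\hat c)$. Both conclusions follow from the uniqueness statements in Theorem 1. ∎

## SI Appendix 2

We prove Theorem 2 by showing that the normal equations of (1) say exactly that a certain formula is admissible.

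**A2.1 The normal equations.** The function $\varphi$ has positive second derivative and tends to infinity in both directions. The map $\ell\mapsto d^\ell$ is injective on the lengths of $T$. Hence (1) has a unique minimizer, which is smooth in $\delta$ by the implicit function theorem.

We have $\varphi'(x)=2^{x/\tau}-1$ and $b^T[S]=1$ for $S\in T$. The minimizer $\hat\ell$ is therefore characterized by

$$c[S]=1\ \text{ for all }S\in T,\qquad\text{where } c_{ij}=b^T_{ij}\,2^{(d^{\hat\ell}_{ij}-\delta_{ij})/\tau}.\tag{5}$$

By Lemma 1(ii), this $c$ is admissible for $T$. We call it the *fitted formula* of $T$.

Put $y_e=\hat\ell_e-\tau$ on internal branches and $y_e=\hat\ell_e-\tau/2$ on external ones. Then $d^y_{ij}=d^{\hat\ell}_{ij}-\tau(t_{ij}-1)$, so $c=c^y$. There are $n-3$ internal and $n$ external branches, so $G(y)=\sum_ey_e+\tau\kappa=L_\tau(T)$. For every $c'$ admissible for $T$, identity (4) becomes

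$$F(c')=L_\tau(T)+\frac{\tau}{\ln2}D(c'\|c).\tag{6}$$

**A2.2 Proof of Theorem 2.** (i) If $\delta=d^\ell$ on $T$, then $\ell$ makes (1) zero, so $\hat\ell=\ell$. Differentiating (5) at such a point gives the normal equations of least squares with weights $b^T$. Their solution is given by the balanced formulae [21]. Finally, showing the dependence on $\tau$ by a subscript, we have $\hat\ell_\tau(\delta)=\tau\,\hat\ell_1(\delta/\tau)$. As $\tau\to\infty$, this tends to the derivative of $\hat\ell_1$ at the additive matrix $0$, in the direction $\delta$.

(ii) This follows from (6).

(iii) If all fitted internal lengths are at least $\tau$, then $y\in\mathcal Y$. Lemma 3 gives $c=\hat c$ and $y=\hat y$, so $\hat T=T$. Conversely, if $\hat T=T$, then (6) forces $\hat c=c$. Hence $d^{\hat y}=d^y$, and since both vectors are supported on $T$, we get $y=\hat y\in\mathcal Y$. In this case the fitted formula of any other binary topology differs from $\hat c$, and so has a strictly larger value of $F$. ∎

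## SI Appendix 3

For parts (i) and (ii) of Theorem 3, it suffices by Theorem 2(iii) to bound the fitted lengths on the correct topology. We do this with a random walk of the kind used in [10] (A3.1 and A3.2). Part (iii) needs a separate argument (A3.3).

**A3.1 The fit on the correct topology.** Let $T^*$ be binary, with fitted lengths $\hat\ell$. Put $z=\hat\ell-\ell^*$ and $\xi=\delta-d^*$.

Let $A$ be one of the three clades around an internal node $u$. For $i\in A$, let $t_{ui}$ be the number of branches between $u$ and $i$, and let $z_{ui}$ be the sum of $z$ over them. Define a number $h_A$ by requiring that

$$p_{i|A}=2^{\,1-t_{ui}+(z_{ui}-h_A)/\tau}$$

sum to 1 over $i\in A$. If $B$ is another clade around $u$, then for $i\in A$ and $j\in B$ the fitted formula (5) reads

$$c_{ij}=\tfrac12\,2^{(h_A+h_B)/\tau}\,p_{i|A}\,p_{j|B}\,2^{-\xi_{ij}/\tau}.$$

Since $c(A,B)=\frac12$ by Lemma 1(ii),

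$$h_A+h_B=-\tau\log\sum_{i\in A,\,j\in B}p_{i|A}\,p_{j|B}\,2^{-\xi_{ij}/\tau}.\tag{7}$$

If $A$ has root branch $e$ and subclades $A_1,A_2$, the definitions give

$$2^{(h_A-z_e)/\tau}=\tfrac12\big(2^{h_{A_1}/\tau}+2^{h_{A_2}/\tau}\big).\tag{8}$$

Thus $p_{\cdot|A}$ is the distribution of the last node of a walk that moves away from $u$, choosing between subclades $A_1$ and $A_2$ with odds $2^{h_{A_1}/\tau}:2^{h_{A_2}/\tau}$.

Let $\Delta$ be the largest value of $|h_A-h_B|$ over clades $A,B$ around a common node.

**Lemma 4.** *Every internal branch has $|z_e|\le\Delta$. If all the sums (7) lie in an interval of length $\lambda$, then $\Delta\le\lambda$.*

*Proof.* Let $e$ separate $A=A_1\cup A_2$ from $B$. By (8), $h_A-z_e$ lies between $h_{A_1}$ and $h_{A_2}$. The clades $A_1,A_2,B$ surround a common node, so $|h_A-z_e-h_B|\le\Delta$. Symmetrically, $|h_B-z_e-h_A|\le\Delta$. Adding the two gives $|z_e|\le\Delta$. For the second claim, write $h_A-h_B=(h_A+h_C)-(h_B+h_C)$, where $C$ is the third clade around the node. ∎

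**A3.2 Recovery of the whole tree.**

*Proof of Theorem 3(i).* The sums (7) lie in $[-\varepsilon,\varepsilon]$. By Lemma 4, every internal branch has $\hat\ell_e\ge\ell^*_e-2\varepsilon\ge\tau$. ∎

*Proof of Theorem 3(ii).* Suppose first that $\Delta\le\tau$. Each choice of the walk then has probability at most $2/3$. Its first step is forced, so it visits a given node $R$ branches from $u$ with probability at most $(2/3)^{R-1}$. By the definition of a horizon, it ends within $R$ branches of $u$ with probability at least $0.9$.

Hence pairs at most $2R$ branches apart carry at least $0.81$ of the probability in (7). The sum inside the logarithm therefore lies between $0.81\cdot2^{-1/4}$ and $2^{1/4}$. Lemma 4 gives

$$\Delta\le\tau\big(\tfrac12-\log0.81\big)<0.81\,\tau .$$

Now apply this to the inputs $d^*+s\xi$ for $0\le s\le1$, all of which satisfy the hypotheses. The quantity $\Delta$ is continuous in $s$, is zero at $s=0$, and never lies in $[0.81\tau,\tau]$. Thus $\Delta<\tau$ at $s=1$. By Lemma 4, every internal branch has $\hat\ell_e\ge2\tau-\Delta\ge\tau$. ∎

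*Proof of the Corollary.* Put $\rho_{ij}=e^{-d^*_{ij}}$. By Hoeffding's inequality, $1-\frac43\hat p_{ij}$ differs from $\rho_{ij}$ by more than $\alpha$ with probability at most $2n^{-9/2}$. With probability at least $1-n^{-2}$ this happens for no pair, which we now assume.

The bound on $N$ gives $\alpha\le\tau e^{-2Rg}/16$. In particular $\alpha^n\le e^{-ng}\le\rho_{ij}$, so $\delta_{ij}\ge d^*_{ij}$ for all pairs. For pairs at most $2R$ branches apart, $2\alpha/\rho_{ij}\le\tau/8$. Hence $\delta_{ij}-d^*_{ij}\le-\ln(1-\tau/8)\le\tau/4$, and Theorem 3(ii) applies. ∎

**A3.3 Recovery of individual branches.** Given a split $S$, take $i,j\in S$ and $k,l\in\bar S$. We require $i\ne j$ unless $|S|=1$, and $k\ne l$ unless $|\bar S|=1$. For a matrix $d$, put

$$q(d)=\tfrac12(d_{ik}+d_{jl}-d_{ij}-d_{kl}).$$

The *Buneman index* $\mu_S(d)$ is the minimum of $q(d)$ over these choices. For a split $Y$, we have $q(d^Y)=1$ if $Y$ separates $\{i,j\}$ from $\{k,l\}$, and $q(d^Y)=-1$ if it separates $\{i,k\}$ from $\{j,l\}$. In all other cases $q(d^Y)=0$.

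We use the following known facts [20, 28].

- For $y\in\mathcal Y$, we have $y_S=\mu_S(d^y)$ if $S$ is trivial, and $y_S=\max(\mu_S(d^y),0)$ otherwise.
- For any matrix, the nontrivial splits of positive index are pairwise compatible and can be listed in polynomial time.

(The usual definition allows repeated taxa. For nontrivial splits it agrees with ours after a large constant is added to all off-diagonal entries.)

Say that an ordered pair $(i,k)$ *leaves* a set $Y$ if $i\in Y$ and $k\notin Y$. The next lemma is the Helly property of directed paths in a tree.

**Lemma 5.** *Let $\mathcal F$ be the set of sides of some pairwise compatible splits, and let $P$ be a nonempty set of ordered pairs. If every two members of $P$, distinct or not, leave a common set of $\mathcal F$, then all of them leave a common set of $\mathcal F$.*

*Proof.* By compatibility, the sets left by a given pair form a chain under inclusion. Fix the chain $\mathcal C$ of one member of $P$. The sets of $\mathcal C$ left by any member form a nonempty interval of $\mathcal C$. It suffices to show that any two of these intervals meet.

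Suppose that those of $(i,k)$ and $(j,l)$ do not. After exchanging the pairs if necessary, there are $Y\subset Z$ in $\mathcal C$ such that $(i,k)$ leaves $Y$ but not $Z$, and $(j,l)$ leaves $Z$ but not $Y$. Then $k\in Z$ and $j\notin Y$. Let $V\in\mathcal F$ be left by both pairs. It is comparable with $Y$ and with $Z$. Since $j\in V\setminus Y$ and $k\in Z\setminus V$, we have $Y\subset V\subset Z$. Thus $V$ belongs to $\mathcal C$, and so to both intervals, a contradiction. ∎

Write $\hat d=d^{\hat y}$ and $\eta=2\tau\log n$. Call a pair *heavy* if $\hat c_{ij}\ge n^{-2}$. From $\hat d_{ij}=\delta_{ij}+\tau\log\hat c_{ij}$ we get

$$\hat d_{ij}\le\delta_{ij}\ \text{ for all pairs},\qquad\hat d_{ij}\ge\delta_{ij}-\eta\ \text{ for heavy pairs}.\tag{9}$$

Between two disjoint sets of taxa, the pairs that are not heavy have total weight less than $1/4$.

**Lemma 6.** *For every $\delta$ and every split $S$, trivial or not, $\hat y_S\ge\mu_S(\delta)-\eta$.*

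*Proof.* Let $P$ consist of the heavy pairs leaving $S$. It is nonempty because $\hat c[S]\ge1$. Let $\mathcal F$ consist of the sides of the splits of $\hat T$ other than $S|\bar S$.

Suppose that all pairs of $P$ leave some $Y\in\mathcal F$. The symmetric difference $S\triangle Y$ then defines a split, and

$$\hat c[S\triangle Y]\le\hat c[S]+\hat c[Y]-2\big(\hat c[S]-\tfrac14\big)\le\tfrac12 .$$

This contradicts $\hat c\in W$. By Lemma 5, there are $(i,k),(j,l)\in P$ such that no split of $\hat T$ other than $S$ separates $\{i,j\}$ from $\{k,l\}$.

As $\hat T$ contains the trivial splits, these taxa meet the distinctness requirements in the definition of $\mu_S$. Moreover $q(\hat d)\le\hat y_S$, because only nontrivial splits can have $q(d^Y)=-1$. By (9), $\mu_S(\delta)\le q(\delta)\le q(\hat d)+\eta\le\hat y_S+\eta$. ∎

*Proof of Theorem 3(iii).* If $\ell^*_S>0$, then $\mu_S(\delta)\ge\ell^*_S-2\varepsilon$, and Lemma 6 gives $\hat y_S\ge\ell^*_S-2\varepsilon-\eta$. If $\ell^*_S=0$, this inequality is obvious.

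For the upper bound, we may assume $\hat y_S>0$, so that $S$ is tight. Every nonempty proper subset $A$ of $S$ satisfies

$$\hat c(A,S\setminus A)=\tfrac12\big(\hat c[A]+\hat c[S\setminus A]-1\big)\ge\tfrac12 .$$

The heavy pairs within $S$ therefore form a connected graph on $S$. Their paths in $T^*$ cover the subtree spanned by $S$, and the same holds for $\bar S$.

If the two subtrees share a node, choose heavy pairs $ij$ in $S$ and $kl$ in $\bar S$ whose paths pass through it. Otherwise $S$ is the split of a branch of $T^*$, and we choose the paths through the two ends of that branch. In both cases no split of $T^*$ other than $S$ separates $\{i,j\}$ from $\{k,l\}$, so $q(d^*)\le\ell^*_S$.

All splits of $\hat T$ are compatible with $S$, so $q(\hat d)\ge\hat y_S$. By (9),

$$\hat y_S\le q(\hat d)\le q(\delta)+\eta\le\ell^*_S+2\varepsilon+\eta.\qquad∎$$

## SI Appendix 4

We treat local optima in A4.1, the computation of the optimum in A4.2, and hardness below the threshold in A4.3.

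**A4.1 Local optima.** The partial derivatives of the score are $\partial G/\partial y_S=1-c^y[S]$.

*Proof of Theorem 4(i).* Let $y$ be a local maximum. Put $c=c^y$, and let $T$ consist of the support of $y$ and the trivial splits. Then $c[S]=1$ for $S\in T$, and $c[Y]\ge1$ for every $Y$ compatible with all of $T$. By Lemma 3, it remains to show that $c[Y]\ge1$ for every split $Y$.

If not, choose $Y$ with $c[Y]<1$ that crosses as few splits of $T$ as possible. It crosses some $S\in T$. By (2), one of $Y\cap S$ and $Y\cup S$, say $Y'$, has $c[Y']<1$. This split is compatible with $S$.

Now let $Z\in T$ be compatible with $Y$. Some side of $Z$ lies within a side of $Y$, and some side of $Z$ lies within a side of $S$. These are the same side of $Z$, since otherwise a side of $Y$ and a side of $S$ would cover all taxa, whereas $Y$ and $S$ cross. That side of $Z$ thus lies in one of the four intersections determined by $Y$ and $S$, and so $Z$ is compatible with $Y'$. Hence $Y'$ crosses fewer splits of $T$ than $Y$ does, a contradiction. ∎

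The same argument justifies the stopping rule of the hill climbing procedure, since a new split compatible with $T$ is a union of clades around one multifurcation. The maxima in its first step exist: identity (4), with $c$ the constant vector, shows that $G(y)\to-\infty$ as $y\to\infty$ in $\mathcal Y$.

**A4.2 Computing the optimum.** To recover $\hat y$ from an approximation of $\hat c$, we need the entries of $\hat c$ not to be too small.

**Lemma 7.** *Every entry of $\hat c$ is at least $\theta=n^{-4}\,2^{-\lceil4\|\delta\|/\tau\rceil}$.*

*Proof.* By Lemma 6, each external length of $\hat y$ is at least $-\frac32\|\delta\|-\eta$. Internal lengths are nonnegative. Hence $\tau\log\hat c_{ij}=\hat d_{ij}-\delta_{ij}\ge-4\|\delta\|-2\eta$. ∎

*Proof of Theorem 4(ii) and (iii).* We use the following form of the ellipsoid method [29, Section 4.3]. Suppose that a convex body is given by a membership oracle, together with an inscribed and a circumscribed ball. Then a convex function given by an evaluation oracle can be minimized over it to within $\beta$, in time polynomial in the size of these data and in $\log(1/\beta)$.

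Apply this to $F$ on $\{c\in W: c_{ij}\ge\theta\text{ for all }ij\}$, within the affine space defined by the trivial splits. Below $\theta$, extend $x\log x$ by its tangent. Membership reduces to a minimum cut computation. The body lies in the unit cube, and contains the ball of radius $n^{-3}$ about the constant vector. Moving the output slightly toward this vector makes it exactly feasible. By Lemma 7, we obtain a positive rational $\tilde c\in W$ with $F(\tilde c)\le F(\hat c)+\beta$.

By (3) and (4), with $y=\hat y$,

$$\|\tilde c-\hat c\|_1^2\le2n\beta/\tau .$$

Since $\log(1/\theta)$ is polynomial in $n$ and $\|\delta\|/\tau$, polynomially many bits of accuracy suffice for both of the following steps.

For (ii), compute a rational approximation $\tilde d_{ij}$ of $\delta_{ij}+\tau\log\tilde c_{ij}$ with $\|\tilde d-\hat d\|\le\zeta/2$. Output $y_S=\mu_S(\tilde d)$ on trivial splits, and $y_S=\max(\mu_S(\tilde d),0)$ on the others. By the facts quoted in A3.3, this is a tree and can be computed in polynomial time. It is within $\zeta$ of $\hat y$, because $|\mu_S(\tilde d)-\mu_S(\hat d)|\le2\|\tilde d-\hat d\|$.

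For (iii), the required topology is $\hat T$, by Theorem 2(iii). Take $\|\tilde c-\hat c\|_1<\theta/2$. By Lemma 1(ii), a split belongs to $\hat T$ if and only if $\tilde c[S]<1+\theta/2$. Start from the partition into single taxa, and repeatedly merge two parts whose union passes this test, until three parts remain. Such a pair always exists because $\hat T$ is binary. The $n-3$ unions are the nontrivial splits of $\hat T$. ∎

**A4.3 Proof of Theorem 5.** We reduce from the NP-hard problem of finding a maximum cut in an unweighted graph [30]. Let the graph have $m$ vertices and edge set $E$. We may assume that $m$ exceeds any fixed constant. Put $\tau=1$, $n=3m$ and $\sigma=2^{-10m}$. Each vertex will become a triple of taxa with two equally good resolutions, and a small perturbation will couple these choices.

*The instance.* Fix a binary topology $T_0$ on the vertices, with balanced formula $b$. Each $b_{uv}$ is a power of two and is at least $2^{-m}$. Replace each vertex $u$ by taxa $u^+,u^0,u^-$. Give these taxa the values $a=\frac12,\sigma,\frac12$ and the signs $\psi=1,0,-1$, respectively. Define

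$$K_{u^+u^0}=K_{u^0u^-}=\tfrac12,\qquad K_{u^+u^-}=\sigma,\qquad K_{ij}=b_{uv}\,a_ia_j ,$$

where the last expression applies when $i$ and $j$ belong to distinct triples $u$ and $v$. For such pairs, put $J_{ij}=\psi_i\psi_j/b_{uv}$ if $uv\in E$. All other entries of $J$ are zero. The input is

$$\delta=\delta^0+2^{-40m}J,\qquad\text{where }\delta^0_{ij}=-\log K_{ij}.$$

The entries of $\delta^0$ are integers between 1 and $7n$, and $\|\delta-\delta^0\|\le\omega:=2^{-39m}$. So $\delta$ has polynomial size and its entries lie in $[0,8n]$. Write $L$ and $L^0$ for the fitted tree lengths under $\delta$ and $\delta^0$.

For $x\in\{+1,-1\}^m$, let $T(x)$ be obtained from $T_0$ by replacing each leaf $u$ with its triple, resolved so that $\{u^0,u^{x_u}\}$ is a cherry.

*Step 1: the fit of $T(x)$ to $\delta^0$.* Put $r=1/(1+2\sigma)$ and $s=\sigma r$, so that $r/2=\frac12-s$. Let $y$ equal $\log r$ on the $m$ cherry splits and zero elsewhere. Let $c(x)$ be the formula $c^y$ for the input $\delta^0$. It is obtained from $K$ by multiplying each entry by $r$ once for every cherry split that separates the pair.

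If $x_u=+1$, the entries of $c(x)$ on $u^+u^0$, $u^0u^-$ and $u^+u^-$ are $\frac12$, $\frac12-s$ and $s$. Between triples the entries are $b_{uv}p_ip_j$, where $p=(\frac12-s,\ s,\ \frac12)$ on $(u^+,u^0,u^-)$. The case $x_u=-1$ is the mirror image.

Since $p$ sums to 1 on each triple, the splits inherited from $T_0$ are tight. Using $\sum_vb_{uv}=1$, direct addition shows that the trivial splits and the cherry splits are tight too. By (5), $c(x)$ is the fitted formula of $T(x)$. Its fitted internal lengths are therefore $1$ or $1+\log r\ge1-3\sigma$. Moreover,

$$L^0(T(x))=\kappa+m\log r,\qquad c(x)\cdot J=s^2\sum_{uv\in E}x_ux_v,$$

where the second equation holds because $\sum_ip_i\psi_i=-sx_u$ over the triple $u$.

*Step 2: every other binary topology is longer.* Let $\bar K$ be obtained from $K$ by setting $\sigma=0$. Its entries sum to $n/2$ and are multiples of $2^{-m-2}$. Also $\|K-\bar K\|_1\le n\sigma$.

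We first determine the nontrivial splits with $\bar K[S]=1$. If $S$ divides no triple, it is inherited from $T_0$, because $b$ is admissible for $T_0$. Suppose instead that $S$ divides a triple. The taxa $u^\pm$ cannot all lie on one side, since the other side would then consist of at least two taxa $u^0$, each contributing 1. So pairs from distinct triples contribute a positive amount to $\bar K[S]$.

Each divided triple contributes at least $\frac12$ through its own pairs. Hence exactly one triple $u$ is divided, and it contributes exactly $\frac12$, which means that $u^+$ and $u^-$ are separated. The pairs between $u$ and the other triples then contribute another $\frac12$. All the other triples must therefore lie on one side, and $S$ is $\{u^0,u^+\}$ or $\{u^0,u^-\}$.

These last two splits cross, and $T_0$ has $2m-3$ splits. A binary topology has $3m-3$ nontrivial splits, so if they are all tight for $\bar K$, it is some $T(x)$.

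Now let $T$ be any other binary topology, and let $c$ be its fitted formula for $\delta$. Some split has $c[S]=1$ and $|\bar K[S]-1|\ge2^{-m-2}$. Thus $\|c-K\|_1\ge2^{-m-3}$. By (3),

$$\sum_{ij}c_{ij}\ln\frac{c_{ij}}{K_{ij}}\ge D(c\|K)-n\sigma\ge\frac{4^{-m-3}}{3n}-n\sigma>n\omega .$$

It follows that

$$L(T)=\kappa+\sum_{ij}c_{ij}\log\frac{c_{ij}}{K_{ij}}+c\cdot(\delta-\delta^0)>\kappa+\frac{n\omega}{2}.$$

On the other hand, $L(T(x))\le L^0(T(x))+n\omega/2\le\kappa+n\omega/2$. Every optimal topology is therefore some $T(x)$.

*Step 3: the perturbation selects a maximum cut.* Let $c$ be the fitted formula of $T(x)$ for $\delta$. Put $\nu=\|c-c(x)\|_1$ and

$$\Lambda(x)=\kappa+m\log r+2^{-40m}s^2\sum_{uv\in E}x_ux_v .$$

By Step 1, $\Lambda(x)$ is the value of $F$ at $c(x)$ for the input $\delta$. Applying (6) to $\delta^0$, together with (3), gives

$$\Lambda(x)\ge L(T(x))\ge\Lambda(x)+\frac{\nu^2}{2n}-\omega\nu .$$

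Hence $\nu\le2n\omega$ and $0\le\Lambda(x)-L(T(x))\le n\omega^2/2$. Since $s\ge\sigma/2$, distinct values of $\Lambda$ differ by at least $2^{-60m-1}$, which exceeds $n\omega^2/2$. An optimal $T(x)$ therefore minimizes $\sum_{uv\in E}x_ux_v$. In other words, $x$ is a maximum cut.

*Step 4: the promise holds.* The entries of $c(x)$ are at least $2^{-21m-2}$, and those of $c$ differ from them by at most $2n\omega$. By (5), the fitted distances for $\delta$ and $\delta^0$ then differ by at most $2^{-17m}$. An internal branch length is half a signed sum of four fitted distances. Every fitted internal length of $T(x)$ is therefore at least

$$1-3\sigma-2^{1-17m}\ge1-2^{-n}.\qquad∎$$
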